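# Machine Learning and Deterrence without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can an algorithm learn to deter crime without being told which parts of a case file are evidence? Chen and Sigstad (2022) obtain optimal non-discriminatory deterrence from machine learning when guilt is observed, the features are suitably labeled, and evidence is independent of the defendant's type given guilt. We remove all three requirements by learning from how agents respond to pilot rules. Types may be hidden, and selection into court may depend on both type and guilt. If profits from crime have regular densities, $O(1/\eta)$ rounds of retraining bring crime and punishment within $\eta$ of the optimum, whatever the dimension of the data or the number of types. This rate is optimal among deterministic procedures, even those that observe guilt. In Chen and Sigstad's own model, two rounds suffice.

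## 1 Introduction

A court that wants to deter crime should punish what crime *causes*. An algorithm trained on past cases learns what crime is *correlated with*. Chen and Sigstad (2022) show how much the difference matters. In their model, retraining a rule that punishes on predicted guilt can lead every agent to commit crime (their Proposition 5). Their main positive result is that rescaled predictions implement the optimal non-discriminatory rule (their Propositions 7–9).

That result asks a lot of the data. Someone must label either all the relevant evidence or enough fixed characteristics to control for the profit from crime. Evidence must be independent of type given guilt. Guilt must be observed, in a sample free of selection. Chen and Sigstad list selection, imperfectly observed guilt, and features that are partly evidence and partly characteristic as questions for future work.

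In this paper, we obtain optimal deterrence without these requirements. The source of information is the response of agents to the rule, which is also what makes naive retraining fail. When two random groups of agents face different rules, their case files differ only because some agents changed their behavior. The algorithm can therefore be trained to predict *which rule was in force* instead of who was guilty. We call each such trial a pilot, and a batch of simultaneous pilots a round.

We first show that some variation in policy is needed. With unlabeled data from the status quo alone, every method leaves half of the population undeterred in some instance of Chen and Sigstad's model (Proposition 1). If types can in principle be read from the case file and guilt is observed, as in that model, two rounds are enough. They yield a rule that deters every rational agent at a cost arbitrarily close to the unrestricted optimum (Proposition 2).

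Our main result covers agents who know more about their likely evidence than the case file reveals. Here a single change of policy shows only an average over the types that happened to respond, and the types that are worst deterred may not respond at all. We construct a combination of pilots that puts weight on all under-deterred types and almost none on the others. Under a regularity condition, retraining on this signal gives an $\eta$-optimal rule in $O(1/\eta)$ rounds (Proposition 3). The procedure never observes guilt and tolerates prediction errors. A matching lower bound shows that order $1/\eta$ rounds are necessary (Proposition 4). To our knowledge, Propositions 3 and 4 are the first bounds of this kind.

Our results draw on several literatures. That incentives should rest on likelihood ratios and not on posteriors is known from Holmström (1979) and Demougin and Fluet (2006). Jung et al. (2020) and Penn and Patty (2025) characterize optimal classifiers when behavior is endogenous and the signal distributions are known. Perdomo et al. (2020) study retraining in general, and Miller, Milli, and Hardt (2020) show that designing good incentives requires causal knowledge. The identity in Proposition 2(i) is the complier formula of Imbens and Rubin (1997), applied record by record. Georgiadis and Powell (2022) use two contracts in a related way to improve a status quo contract, and Metodiev, Nachman, and Thaler (2017) train classifiers by separating two unlabeled mixtures. Reading gradients from agents' responses is due to, among others, Roth, Ullman, and Wu (2016) and Wager and Xu (2021).

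The closest learning results concern contracts. Learning a profit-maximizing contract takes a number of samples exponential in the number of outcomes in general (Zhu et al. 2023; Ai, Simchi-Levi, and Zhong 2026). Better bounds are known for identical agents (Zuo 2024) and for binary actions with one-dimensional types (Poiani, Bernasconi, and Celli 2026). We allow arbitrary type and outcome spaces, but our objective is full deterrence and we count rounds, so these bounds are not directly comparable with ours. Our iteration is the accelerated method with line search of Nesterov et al. (2021) and Hinder, Sidford, and Sohoni (2020); Martínez-Rubio (2025) treats constraints. We claim no novelty for it. The lower bound uses the resisting oracle of Nemirovski and Yudin (1983) and a chain like that of Nesterov (2004).

Section 2 sets up the model. Section 3 shows how to learn optimal punishment, and Section 4 gives the lower bound. Section 5 concludes. Proofs are in Appendix A.

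## 2 A Model of Punishment with Unlabeled Records

There is a unit mass of agents with *types* $\theta\sim\mu$. Each chooses whether to commit a crime ($A=1$) or not ($A=0$). An agent of type $\theta$ who chooses $A=a$ is brought to court with a *record* $X\in E\subset\mathcal X$ with probability $Q_a^\theta(E)$. With the remaining probability $1-Q_a^\theta(\mathcal X)$, no case is filed and she is not punished. Filing and records may thus depend in any way on type and guilt. They do not depend directly on the rule in force.

The type and record spaces are standard Borel, all primitives are measurable in $\theta$, and statements about types hold $\mu$-almost everywhere. We write $Q\xi=\int\xi\,dQ$ and
$$D_\theta=Q_1^\theta-Q_0^\theta,\qquad M_a=\int Q_a^\theta\,d\mu,\qquad M=M_0+M_1 .$$

A *punishment rule* is a measurable map $\pi:\mathcal X\to[0,1]$. It gives type $\theta$ the *incentive* $D_\theta\pi\in[-1,1]$, the increase in expected punishment from committing the crime. An agent abides by the law if and only if her profit $\Pi\in(0,\infty]$ is at most her incentive. Given her type, the profit is independent of her potential records and has distribution function $G_\theta$. A share $\varepsilon_\theta<1$ are irrational criminals, with $\Pi=\infty$. Let $\bar\Pi_\theta$ be the essential supremum of the finite profits.

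If each type $\theta$ faces the incentive $t_\theta$, the records of the innocent and the guilty, per head of population, are
$$P^0=\int G_\theta(t_\theta)\,Q_0^\theta\,d\mu,\qquad P^1=\int\big(1-G_\theta(t_\theta)\big)\,Q_1^\theta\,d\mu .$$
Their sum is
$$P=M_1-\int G_\theta(t_\theta)\,D_\theta\,d\mu. \tag{1}$$

Chen and Sigstad's model is the following special case. The record is $X=(F,Z)$, the type is the vector $F$ of fixed characteristics, and every case is filed. The law of the evidence $Z$ depends only on $A$, and $\varepsilon_\theta$ is a vanishing constant.

### 2.1 Optimal Deterrence

Let $P_\pi$ be the measure (1) under the rule $\pi$, and let $P^*$ be the measure when $t_\theta=\bar\Pi_\theta$. The *excess crime* under $\pi$ is the mass of rational agents who are not deterred:
$$c(\pi)=\int\big(G_\theta(\bar\Pi_\theta)-G_\theta(D_\theta\pi)\big)\,d\mu .$$
By (1), any two rules satisfy
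$$|P_\pi\pi'-P^*\pi'|\le c(\pi). \tag{2}$$
As in Chen and Sigstad's Definition 3, the goal is full deterrence with the least punishment.

**Definition 1.** Let $\mathrm{OPT}=\inf\{P_\pi\pi: c(\pi)=0\}$. A rule $\pi$ is *$\eta$-optimal* if $c(\pi)\le\eta$ and $P_\pi\pi\le\mathrm{OPT}+\eta$.

### 2.2 Endogenous Data

Cases are initially decided by an *incumbent* procedure, such as human judges. It gives type $\theta$ an unknown incentive $h_\theta\le1$.

**Assumption 1.** *Some rule has $c(\pi)=0$, and $G_\theta(h_\theta)>0$ for all types.*

The first part makes the goal attainable. The second says that the status quo has some innocents of each type. Chen and Sigstad's Proposition 9 needs a similar condition, since it divides by the share of innocents in each group.

A *regime* $(\lambda,b,\pi)$, with $\lambda,b\ge0$ and $\lambda+b\le1$, is a lottery over cases. A case is decided by $\pi$ with probability $\lambda$, by the incumbent with probability $b$, and is otherwise dismissed. The incentive is $\lambda D_\theta\pi+bh_\theta$. The *status quo* has $b=1$, and *dismissal* has $\lambda=b=0$. A *pilot* applies an announced regime to a random subpopulation of known size.

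**Assumption 2.** *The status quo and each pilot reveal their measure $P$. If guilt is observed, they also reveal $P^0$ and $P^1$.*

This is the counterpart of Chen and Sigstad's assumption of perfect prediction. Indeed, pool the records from equally large pilots with measures $P_1,\dots,P_n$. The probability that record $x$ came from pilot $i$ is then the density $dP_i/d(P_1+\dots+P_n)$ at $x$.

**Definition 2.** A *$T$-round procedure* starts from the status quo data. In each of $T$ rounds it runs finitely many pilots, chosen as a function of the earlier data. It then outputs a rule.

A procedure is told nothing about which features are evidence. Without pilots, this is fatal.

**Proposition 1.** *There are two instances of Chen and Sigstad's model, with two binary features and $\varepsilon_\theta=0$, that satisfy Assumption 1 and have the same incumbent rule and the same status quo data, including guilt. Every rule has excess crime at least $1/2$ in one of them.*

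## 3 Learning Optimal Punishment

### 3.1 Types Contained in the Record

Say that *types are contained in the record* if there is a measurable map $\phi$ such that $Q_0^\theta$ and $Q_1^\theta$ are concentrated on $\{x:\phi(x)=\theta\}$. The map $\phi$ is unknown, and different types may produce different evidence. The *strength of evidence* $s(x)\in[0,\infty]$ is the likelihood ratio $dQ_1^\theta/dQ_0^\theta$ at $x$, for $\theta=\phi(x)$.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold, types are contained in the record, and guilt is observed.*

*(i) Pool two regimes $I=1,2$ with equal populations, under which every type has different crime rates. Then, $M$-almost everywhere,*
$$s(x)=\frac{\big|\Pr[A=1,I=1\mid x]-\Pr[A=1,I=2\mid x]\big|}{\big|\Pr[A=0,I=1\mid x]-\Pr[A=0,I=2\mid x]\big|}.$$

*(ii) For every $\eta>0$, a two-round procedure outputs a rule with $c(\pi)=0$ and $P_\pi\pi\le\mathrm{OPT}+\eta$.*

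The rules in Chen and Sigstad's Propositions 7–9 are thresholds in $s$. Part (i) recovers $s$ without their labels or independence conditions, because the unknown change in a type's crime rate cancels from the ratio. Part (ii) also learns how much to punish, and does so separately for each type without identifying the types. Neither part restricts the shape of the profit distribution.

### 3.2 Hidden Types

We now drop both the restriction on types and the observation of guilt. In exchange, we ask that agents respond smoothly to incentives.

**Assumption 3.** *For a known $K\ge2$ and all types, $h_\theta\ge1/K$ and $\bar\Pi_\theta\ge1/K$. On $[0,\bar\Pi_\theta]$, $G_\theta$ has a $K$-Lipschitz density $g_\theta$ with $1/K\le g_\theta\le K$.*

This places no further restriction on the measures $Q_a^\theta$. Our main result is the following.

**Proposition 3** (Optimal deterrence without labels)**.** *There is a constant $C$, depending only on $K$, with the following property. For every $\eta\in(0,1)$, a procedure that never observes guilt outputs an $\eta$-optimal rule in every environment satisfying Assumptions 1–3. It uses at most $C/\eta$ rounds and $C/\eta^{6}$ pilots in total.*

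*The procedure uses the data only through averages over two baselines, the status quo and dismissal, and through predictions of whether a record came from a given pilot or from these baselines. The conclusion still holds if each average has error at most $\eta^4/C$ and each prediction has root mean squared error at most $\eta^4/C$.*

To see the idea, fix a current rule $\pi$ and a small $\rho>0$. Write $P[\lambda,b]$ for the records under $(\lambda,b,\pi)$, and form
$$V(\pi)=\frac{P[1-\rho,0]-P[1-\rho,\rho]}{\rho}+\frac{P[0,0]-P[0,\rho^2]-P[\rho-\rho^2,0]+P[\rho-\rho^2,\rho^2]}{\rho^2}. \tag{3}$$

The first term compares dismissing a few cases with sending them to the incumbent. The agents who respond belong to types that $\pi$ deters only in part. This term misses types whom $\pi$ punishes *less* when they commit crime, since none of their members is close to abiding by the law.

The second term finds those types. It measures the response to a small dose of the incumbent, first alone and then on top of a scaled-down copy of $\pi$. The two responses nearly cancel, except for types whose incentive under $\pi$ is negative.

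As a result, $V(\pi)$ is an average of the $D_\theta$ in which all clearly under-deterred types have comparable weight and all clearly deterred types have almost none. The procedure raises punishment on records where $V(\pi)$ is positive and lowers it where $V(\pi)$ is negative. It then repeats the exercise under a budget for total punishment.

## 4 The Number of Rounds

Could more pilots per round, or data on guilt, replace the repeated retraining? With hidden types they cannot.

**Proposition 4.** *Let $\mathcal X=[0,1]$ and $T\ge0$. For every $T$-round procedure, even one that observes guilt and has exact data, there is an environment satisfying Assumptions 1–3 with $K=4$ in which its output satisfies*
$$c(\pi)\ge\frac1{16T+18}.$$
*If Assumption 3 is dropped, the bound can be raised to $1/4$.*

For each fixed $K\ge4$, the number of rounds needed for $\eta$-optimal deterrence is therefore of exact order $1/\eta$. Without a condition like Assumption 3, no number of rounds is enough for all environments.

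The proof arranges the types in a chain. What incriminates one type exonerates the next, and such a feature is invisible as long as the two types behave alike. Each round can then uncover only one new link at each end of the chain.

## 5 Conclusions

Optimal deterrence can be learned without labeled evidence, observed guilt, or a representative sample of cases. Two rounds of pilots suffice in Chen and Sigstad's setting, and order $1/\eta$ rounds are necessary and sufficient when types are hidden.

These results have limits. Some pilots are very lenient, and we do not count the crime they cause, which is negligible only if the population is large enough for pilots to be a small part of it. We bound the accuracy required of the predictions but not the sample needed to reach it. Filing must not respond directly to the regime. Finally, the lower bound concerns deterministic procedures, and we do not claim that the total number of pilots is optimal.

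## A Proofs

Throughout, $y_+=\max\{y,0\}$ and $\operatorname{clip}(y)=\min\{y_+,1\}$.

*Proof.* **(Proposition 1).** Let $\mathcal X=\{0,1\}^2$. In instance $j\in\{1,2\}$, the feature $x_j$ is evidence and equals $A$ with probability $3/4$. The other feature is the type and is uniformly distributed. Profits are uniform on $(0,1/2]$, so the rule $\pi(x)=x_j$ deters everyone.

Under any rule, a type's incentive is half the increment of $\pi$ along that type's edge of the square. The share of the type that is deterred is the positive part of this increment.

The incumbent punishes $0$, $3/4$ and $1$ when $x_1+x_2$ equals $0$, $1$ and $2$. Types $0$ and $1$ then have crime rates $1/4$ and $3/4$. In both instances, $A$ is therefore uniform, and given $A$ the two features are independent and each equals $A$ with probability $3/4$.

The four edges form two paths from $(0,0)$ to $(1,1)$. Along each path, the positive increments of any rule sum to at most $1$. Each edge represents half the population in one instance, so the deterred shares in the two instances sum to at most $1$. □

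*Proof.* **(Proposition 2).** Let $m_a=dM_a/dM$. For measurable sets $E$ of records and $B$ of types,
$$M_a(E\cap\phi^{-1}B)=\int_BQ_a^\theta(E)\,d\mu .$$
Apply this to a countable generating algebra of sets $E$. It follows that, for almost every $\theta$, $m_a$ is a density of $Q_a^\theta$ with respect to $Q_0^\theta+Q_1^\theta$. Hence $s=m_1/m_0$. It also follows that a regime with crime rates $\alpha(\theta)$ has
$$\frac{dP^1}{dM}=\alpha(\phi)\,m_1,\qquad \frac{dP^0}{dM}=\big(1-\alpha(\phi)\big)\,m_0. \tag{4}$$

(i) Let the two regimes have crime rates $\alpha\ne\alpha'$. Since $0<\alpha+\alpha'<2$, the pooled records have a positive density with respect to $M$. By (4), the numerator and denominator in the statement are $|\alpha-\alpha'|m_1$ and $|\alpha-\alpha'|m_0$, both divided by this density.

(ii) In the first round, run dismissal. Every agent then commits crime, so we learn $M_1$. By Assumption 1 and part (i), comparison with the status quo gives $s$.

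Put $\delta=\eta/3$. Let $\psi=1/(s-1)$ where $s>1$, and $\psi=\infty$ elsewhere. Choose $n$ so large that the set $N=\{n\delta^2-\delta<\psi<\infty\}$ has $M_1(N)\le\delta$. In the second round, run the rules
$$\pi_k=\operatorname{clip}(k\delta-\psi/\delta)\quad(0\le k\le n),\qquad \pi_{n+1}=\mathbf 1[s>1].$$

The rule $\pi_{n+1}$ maximizes every type's incentive, so it deters all rational agents. Let $k(\theta)$ be the least $k$ with $D_\theta\pi_k\ge\bar\Pi_\theta$. Since $\pi_0=0$, we have $k(\theta)\ge1$. Equivalently, $k(\theta)$ is the least $k$ for which type $\theta$ has the same crime rate under $\pi_k$ as under $\pi_{n+1}$.

By (4), these two crime rates agree for the type $\phi(x)$ exactly when the two regimes have the same densities of $P^0$ and of $P^1$ at $x$. This can be checked in the pool of all data so far, which is equivalent to $M$. We can thus compute $k(\phi(x))$ without knowing $\phi$. Output
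$$\hat\pi(x)=\pi_{k(\phi(x))}(x).$$
Then $c(\hat\pi)=0$.

It remains to bound the punishment. Let $C_\theta=(1-\varepsilon_\theta)Q_0^\theta+\varepsilon_\theta Q_1^\theta$, so that $P^*=\int C_\theta\,d\mu$. Take any $\pi$ with $c(\pi)=0$. Fix $\theta$, and put $k=k(\theta)-1$ and $\kappa=k\delta^2$. We claim that
$$(Q_0^\theta-\kappa D_\theta)(\pi_k-\pi)\le\delta .$$
The integrand, with respect to $Q_0^\theta+Q_1^\theta$, is $\big(m_0-\kappa(m_1-m_0)\big)(\pi_k-\pi)$.

- Where $s\le1$, the first factor is nonnegative and $\pi_k=0$, so the integrand is nonpositive.
- Where $s>1$, the first factor is $(m_1-m_0)(\psi-\kappa)$. We have $\pi_k=0$ if $\psi\ge\kappa$ and $\pi_k=1$ if $\psi\le\kappa-\delta$, so the integrand is nonpositive in these cases. In the remaining band it is at most $\delta m_1$.

This proves the claim. Since $D_\theta\pi_k<\bar\Pi_\theta\le D_\theta\pi$,
$$C_\theta(\pi_k-\pi)=(Q_0^\theta-\kappa D_\theta)(\pi_k-\pi)+(\kappa+\varepsilon_\theta)D_\theta(\pi_k-\pi)\le\delta .$$
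Finally, $\pi_{k+1}-\pi_k\le\delta+\mathbf 1_N$, and $C_\theta\le Q_1^\theta$ on $N$. Thus $C_\theta(\hat\pi-\pi)\le2\delta+Q_1^\theta(N)$. Integrating over types gives $P^*\hat\pi\le P^*\pi+\eta$. □

*Proof.* **(Proposition 3).** Below, $C$ denotes constants that depend only on $K$ and may change from line to line. Fix $\rho\le1/(4K)$. We allow errors of size $c_0\rho^4$ in the averages and predictions, where $c_0\le1$ is a small constant depending on $K$. The constants $C$ do not depend on $c_0$. We construct a $C\rho$-optimal rule, and the result follows by taking $\rho=\eta/C$.

*Step 1: The baseline.* Run dismissal, which gives $M_1$. Let $\nu$ be the sum of $M_1$ and the status quo measure. Assumption 3 gives $G_\theta(h_\theta)\ge K^{-2}$, so
$$M\le K^2\nu,\qquad \nu(\mathcal X)\le2 .$$
All norms and inner products are those of $L^2(\nu)$. By Cauchy–Schwarz,
$$\int(D_\theta\xi)^2d\mu\le2M(\xi^2)\le2K^2\|\xi\|^2. \tag{5}$$

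Every regime has $P\le M$, so $dP/d\nu\le K^2$. This density equals $p/(1-p)$, where $p=dP/d(P+\nu)$ is the probability that a record came from the pilot and not from the baselines. Truncate estimates of $p$ to $[0,K^2/(1+K^2)]$, where the map $p\mapsto p/(1-p)$ is $C$-Lipschitz. We then know each density $dP/d\nu$ to within $Cc_0\rho^4$ in norm.

*Step 2: The weights.* We suppress $\theta$ on $G$, $g$, $h$ and $\bar\Pi$. Assumption 1 implies $\bar\Pi\le1$. By (1) and (3),
$$V(\pi)=\int w_\theta(D_\theta\pi)\,D_\theta\,d\mu,$$
where, for $t\in[-1,1]$ and $\tau=(1-\rho)t$,
$$w_\theta(t)=\frac{G(\tau+\rho h)-G(\tau)}{\rho}+\frac{G(\rho^2h)-\big(G(\rho\tau+\rho^2h)-G(\rho\tau)\big)}{\rho^2}.$$
Since $G$ is $K$-Lipschitz, $w_\theta$ is $4K/\rho$-Lipschitz.

In the second fraction, every argument of $G$ is at most $\rho\le\bar\Pi$. The numerator is a difference of integrals of $g$ over two subintervals of $[0,\rho]$, each of length at most $\rho^2$. On these, $|g-g(0)|\le K\rho$. The second fraction is therefore within $2K\rho$ of $g(0)J/\rho$, where $J$ is the length of $[\tau,\tau+\rho h]\cap(-\infty,0)$.

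Extend $g$ to a function $\tilde g$ that equals $g(0)$ on the negative axis and $0$ above $\bar\Pi$. We have shown that
$$|w_\theta(t)-\bar w_\theta(t)|\le2K\rho,\qquad\text{where}\quad \bar w_\theta(t)=\frac1\rho\int_\tau^{\tau+\rho h}\tilde g .$$
Assumption 3 now gives
$$0\le\bar w_\theta\le K,\qquad \bar w_\theta(t)\ge K^{-2}\ \text{ if }t\le\bar\Pi-\rho,\qquad \bar w_\theta(t)=0\ \text{ if }t\ge\bar\Pi+\rho. \tag{6}$$
For the middle claim, note that $\tau+\rho h\le t_++\rho\le\bar\Pi$. For the last, note that $\tau\ge t-\rho$.

*Step 3: A potential.* For a rule $\pi$, define
$$f(\pi)=\int\!\!\int_{D_\theta\pi}^1w_\theta(t)\,dt\,d\mu,\qquad S(\pi)=\int(\bar\Pi_\theta-D_\theta\pi)_+\,d\mu .$$
By (6) and the upper bound on $g$,
$$K^{-2}S-C\rho\le f\le KS+C\rho,\qquad c\le KS. \tag{7}$$
The gradient of $f$ is $\nabla f(\pi)=-dV(\pi)/d\nu$, which the pilots in (3) reveal to within $Cc_0\rho^2$. Since $|w_\theta|\le2K$, we have $|\nabla f|\le2K^3$ pointwise. By (5) and Cauchy–Schwarz, $\nabla f$ is $8K^3/\rho$-Lipschitz.

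Choose $\pi^*$ with $c(\pi^*)=0$ and $P^*\pi^*\le\mathrm{OPT}+\rho$, and set $u^*=2\rho+(1-4\rho)\pi^*$. This rule is used only in the analysis. It takes values in $[2\rho,1-2\rho]$ and differs from $\pi^*$ by at most $2\rho$. Hence $D_\theta u^*\ge\bar\Pi_\theta-4\rho$ and $P^*u^*\le\mathrm{OPT}+3\rho$.

For every $t\in[-1,1]$,
$$w_\theta(t)\,(D_\theta u^*-t)\ge K^{-2}(\bar\Pi-t)_+-C\rho .$$
Indeed, replacing $w_\theta$ by $\bar w_\theta$ changes the left side by at most $4K\rho$, and there are three cases.

- If $t\le\bar\Pi-4\rho$, then $\bar w_\theta(t)\ge K^{-2}$ and $D_\theta u^*-t\ge\bar\Pi-t-4\rho\ge0$.
- If $\bar\Pi-4\rho<t<\bar\Pi+\rho$, then $D_\theta u^*-t\ge-5\rho$ and $(\bar\Pi-t)_+\le4\rho$.
- If $t\ge\bar\Pi+\rho$, then $\bar w_\theta(t)=(\bar\Pi-t)_+=0$.

Put $t=D_\theta\pi$, integrate, and use (7). With $\gamma=K^{-3}$, we get
$$\langle\nabla f(\pi),\pi-u^*\rangle\ge\gamma f(\pi)-C\rho .$$

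We next add a budget. Let $H(y)=\int_0^{y_+}\operatorname{clip}(y'/\rho)\,dy'$. This function is convex, vanishes for $y\le0$, and satisfies $H(y)\ge(y-\rho)_+$. Let $R$ be a measure with a known density $dR/d\nu\in[0,K^2]$, let $v\ge0$, and define
$$f_v(\pi)=f(\pi)+H(R\pi-v).$$
The gradient of $f_v$ is $C/\rho$-Lipschitz and is bounded pointwise by $B=3K^3$. If $Ru^*\le v$, convexity of $H$ gives $H'(R\pi-v)\,R(\pi-u^*)\ge H(R\pi-v)$. In that case,
$$\langle\nabla f_v(\pi),\pi-u^*\rangle\ge\gamma f_v(\pi)-C\rho. \tag{8}$$

*Step 4: Keeping punishments in $[0,1]$.* For real $u$, let
$$\sigma(u)=\frac12+\int_{1/2}^u\operatorname{clip}\Big(\frac{\min\{y,1-y\}}\rho\Big)dy,\qquad \beta(u)=2B\big(H(2\rho-u)+H(u-1+2\rho)\big).$$
The map $\sigma$ is nondecreasing and $1$-Lipschitz, takes values in $[0,1]$, and is the identity on $[\rho,1-\rho]$. The function $\beta$ is convex and nonnegative, vanishes on $[2\rho,1-2\rho]$, and has $|\beta'|=2B$ outside $[\rho,1-\rho]$. For $u\in L^2(\nu)$, define
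$$\Phi(u)=f_v(\sigma(u))+\int\beta(u)\,d\nu .$$

Differentiating along lines, which dominated convergence justifies, gives
$$\nabla\Phi(u)=\sigma'(u)\,n+\beta'(u),\qquad n=\nabla f_v(\sigma(u)).$$
This gradient is bounded pointwise by $3B$. Since $n$ is bounded and $\sigma'$ and $\beta'$ are $C/\rho$-Lipschitz, $\nabla\Phi$ is $L$-Lipschitz for some $L=C/\rho\ge1/\rho$. We can evaluate it to within $\zeta=Cc_0\rho^2$ by running the pilots (3) for the rule $\sigma(u)$.

At each record,
$$\big(\sigma'(u)n+\beta'(u)\big)(u-u^*)\ge n\big(\sigma(u)-u^*\big)+\tfrac12\beta(u).$$
For $u\in[\rho,1-\rho]$, this follows from the convexity of $\beta$ and $\beta(u^*)=0$. Otherwise, both $\sigma'(u)(u-u^*)$ and $\sigma(u)-u^*$ lie between $0$ and $u-u^*$. The two terms containing $n$ then differ by at most $B|u-u^*|=\frac12\beta'(u)(u-u^*)$, and the other half of $\beta'(u)(u-u^*)$ is at least $\frac12\beta(u)$.

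Integrate and use (8) and $\gamma\le1/2$. If $Ru^*\le v$, then for some $\delta=C\rho\ge\rho$,
$$\langle\nabla\Phi(u),u-u^*\rangle\ge\gamma\big(\Phi(u)-\delta\big)\quad\text{for all }u\in L^2(\nu). \tag{9}$$

*Step 5: Retraining.* Let $T=\lceil1/\rho\rceil$ and $a_{-1}=0$. Let $a_t$ be the positive root of
$$La_t^2-\gamma a_t=La_{t-1}^2 .$$
Then $a_t-a_{t-1}=\gamma a_t/\big(L(a_t+a_{t-1})\big)$ lies between $\gamma/(2L)$ and $\gamma/L$. Thus $a_{T-1}\ge\gamma T/(2L)$, and $a_t\le1$ for $t<T$.

Start from the constant functions $u_0=z_0=1/2$. In round $t=0,\dots,T-1$, choose a point $y_t$ on the segment from $u_t$ to $z_t$ as described below. With $d_t$ the estimate of $\nabla\Phi(y_t)$, set
$$u_{t+1}=y_t-d_t/L,\qquad z_{t+1}=z_t-a_td_t .$$
Since $\|d_t\|\le C$, all iterates stay within $C/\rho$ of $u^*$.

To choose $y_t$, let $\varphi(r)=\Phi(u_t+r(z_t-u_t))$ for $r\in[0,1]$. Its derivative is $C/\rho^3$-Lipschitz. Take a grid of at most $C/\rho^4$ points, including $0$ and $1$, such that $\varphi'$ varies by at most $\gamma\delta$ on each grid interval. Evaluate the gradient at all grid points in a single round. For small $c_0$, this gives $\varphi'$ at each of them to within $\gamma\delta$.

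Let $r$ be the first grid point with estimated slope at least $-2\gamma\delta$, or $r=1$ if there is none. Set $y_t=u_t+r(z_t-u_t)$. The true slope at every earlier grid point is below $-\gamma\delta$, so $\varphi'\le0$ on $(0,r)$. Therefore
$$\Phi(y_t)\le\Phi(u_t),\qquad \langle\nabla\Phi(y_t),z_t-y_t\rangle=(1-r)\varphi'(r)\ge-3\gamma\delta .$$

Suppose $Ru^*\le v$. The last inequality, (9), and the Lipschitz bound on $\nabla\Phi$ give
$$\langle d_t,z_t-u^*\rangle\ge\gamma\big(\Phi(y_t)-4\delta\big)-C\zeta/\rho,\qquad \tfrac12\|d_t\|^2\le L\big(\Phi(y_t)-\Phi(u_{t+1})\big)+C\zeta .$$
Choose $c_0$ so small that the two error terms sum to at most $\gamma\delta$. Write $e_t=\Phi(u_t)-5\delta$. Since $a_t\le1$,
$$\begin{aligned}
\tfrac12\|z_t-u^*\|^2-\tfrac12\|z_{t+1}-u^*\|^2&=a_t\langle d_t,z_t-u^*\rangle-\tfrac12a_t^2\|d_t\|^2\\
&\ge\gamma a_t\big(\Phi(y_t)-5\delta\big)-La_t^2\big(\Phi(y_t)-\Phi(u_{t+1})\big)\\
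&=La_t^2e_{t+1}-La_{t-1}^2\big(\Phi(y_t)-5\delta\big)\\
&\ge La_t^2e_{t+1}-La_{t-1}^2e_t .
\end{aligned}$$
Summing over $t$ gives $La_{T-1}^2e_T\le\frac12\|z_0-u^*\|^2\le\frac14$. Hence $e_T\le L/(\gamma T)^2\le C\rho$, and so $\Phi(u_T)\le C\rho$.

Let $\pi_v=\sigma(u_T)$. By (7) and the lower bound on $H$, there is a constant $C_1$, depending only on $K$, such that $f\ge-C_1\rho$ for all rules and
$$Ru^*\le v\quad\Longrightarrow\quad f(\pi_v)\le C_1\rho\ \text{ and }\ R\pi_v\le v+C_1\rho. \tag{10}$$

*Step 6: Finding the budget.* First run Step 5 with $R=0$ and $v=0$, and call the output $\pi^\circ$. By (10) and (7), $f(\pi^\circ)\le C_1\rho$ and $c(\pi^\circ)\le C\rho$.

Run a pilot of $\pi^\circ$, and let $R$ be the resulting estimate of $P_{\pi^\circ}$ from Step 1. By (2),
$$|R\pi-P^*\pi|\le C\rho\quad\text{for every rule }\pi. \tag{11}$$
Now run Step 5 simultaneously for all multiples $v$ of $\rho$ in $[0,2K^2+\rho]$. Let $v^*$ be the least of these with $v^*\ge Ru^*$; it exists because $Ru^*\le2K^2$. By (11), $v^*\le\mathrm{OPT}+C\rho$.

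In a last round, estimate for each $v$ the difference
$$f(\pi_v)-f(\pi^\circ)=\int_0^1\big\langle\nabla f\big(\pi^\circ+r(\pi_v-\pi^\circ)\big),\pi_v-\pi^\circ\big\rangle\,dr .$$
The integrand is $C/\rho$-Lipschitz. For small $c_0$, a Riemann sum with $C/\rho^2$ points therefore gives the difference to within $\rho$. Accept $v$ if the estimate is at most $(2C_1+1)\rho$. By (10), $v^*$ is accepted. Every accepted $v$ has $f(\pi_v)\le(3C_1+2)\rho$.

Output the accepted rule $\hat\pi$ with the smallest estimated value of $R\pi_v$. By (7), $c(\hat\pi)\le C\rho$. By (2), (11) and (10),
$$P_{\hat\pi}\hat\pi\le R\hat\pi+C\rho\le R\pi_{v^*}+C\rho\le\mathrm{OPT}+C\rho .$$
The procedure uses $2T+3$ rounds. Each has at most $C/\rho^5$ pilots. □

*Proof.* **(Proposition 4).** Let $m=4T+4$. Split $[0,1]$ into intervals $I_+,I_-,J_0,\dots,J_m$ of equal length. Each $J_j$ is divided into sets $S_j$ and $S_j'$ of equal measure, to be chosen below. Write $U_E$ for the uniform distribution on $E$. There are $m$ equally likely types $j=1,\dots,m$, with
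$$Q_1^j=\tfrac12U_{I_+}+\tfrac14U_{S_j}+\tfrac14U_{S'_{j-1}},\qquad Q_0^j=\tfrac12U_{I_-}+\tfrac14U_{S'_j}+\tfrac14U_{S_{j-1}} .$$
For a rule $\pi$, put $y_j(\pi)=U_{S_j}\pi-U_{S'_j}\pi$. Then
$$D_j\pi=\tfrac12\big(U_{I_+}\pi-U_{I_-}\pi\big)+\tfrac14\big(y_j(\pi)-y_{j-1}(\pi)\big).$$

Profits are uniform on $(0,\bar\Pi]$, where $\bar\Pi=\frac12+\frac1{4m}$. The rule equal to $1$ on $I_+$, to $j/m$ on $S_j$, and to $0$ elsewhere deters everyone. The incumbent is the rule $\frac12\mathbf 1_{I_+}$, so $h_j=1/4$. Assumptions 1 and 3 hold with $K=4$.

Let $\alpha_j$ be the crime rate of type $j$ in some regime. For $0<j<m$, the data on $J_j$ are
$$P^1=\frac{\alpha_jU_{S_j}+\alpha_{j+1}U_{S'_j}}{4m},\qquad P^0=\frac{(1-\alpha_j)U_{S'_j}+(1-\alpha_{j+1})U_{S_j}}{4m}.$$
If $\alpha_j=\alpha_{j+1}$, both are multiples of $U_{J_j}$ and do not depend on $S_j$.

We use Lyapunov's convexity theorem in the following form. Given finitely many bounded measurable functions on an interval, some measurable subset carries exactly half the integral of each. Including the constant function, we can thus choose $S_j$ so that $y_j(\pi)=0$ for any given finite list of rules.

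Fix $S_0$ and $S_m$ arbitrarily. All types have the same crime rate in the status quo, so the status quo data do not depend on the other sets. Choose the other sets as the procedure runs:

- Once the pilots of round $t\le T$ are announced, choose $S_t$ and $S_{m-t}$ so that $y_t$ and $y_{m-t}$ vanish for every rule announced so far.
- Once the output is announced, choose $S_j$ for $T<j<m-T$ so that $y_j$ vanishes for every announced rule, including the output.

This construction is not circular. However the later choices are made, every rule of round $t$ has $y_j=0$ for $t\le j\le m-t$. The crime rates in round $t$ are therefore determined by the sets already chosen, and $\alpha_j=\alpha_{j+1}$ for $t<j<m-t$. The data of round $t$ then do not depend on the sets still to be chosen. Since the procedure is deterministic, running it in the final environment reproduces the same pilots and the same output.

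Under the output rule, the types $j=T+2,\dots,m-T-1$ have $y_j=y_{j-1}=0$, so their incentive is at most $1/2$. They make up half the population, and each has a crime rate of at least
$$1-\frac{1}{2\bar\Pi}=\frac1{2m+1}.$$
Excess crime is thus at least $1/(4m+2)=1/(16T+18)$.

For the last claim, give half of each type the profit $\bar\Pi$ and leave the other half uniform. Assumption 1 still holds and the construction is unchanged. The same types now have crime rates of at least $1/2$, so excess crime is at least $1/4$. □
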